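# Global Weak Solutions, Weak–Strong Uniqueness, and a Convergent Min-Min Algorithm for the Motion of a Dielectric Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuum solvation, a dielectric boundary is relaxed by steepest descent of its surface and Poisson–Boltzmann energies. The driving force is nonlocal and quadratic in the traces of the electric field, so it loses its meaning when the boundary becomes rough. We give a global theory of this descent in three dimensions, for smooth data and arbitrary permittivities. We construct a time-discrete min-min algorithm from a local average of the penalized Legendre-transformed functional of Huang and Li. Both substeps are convex, the discrete energy is nonincreasing for every time step, and one step of a linearly convergent field solver per boundary update suffices. When the parameters vanish in an explicit regime and the initial field error vanishes, the iterates from any closed $C^2$ boundary converge along a subsequence to a global varifold solution. No convergence of areas is assumed. We prove that every varifold solution agrees with the smooth solution of the same initial boundary as long as the latter exists, and that the algorithm converges at an explicit rate on that interval. The main tool is an expansion of the transmission problem that holds for arbitrary finite-perimeter perturbations of a smooth interface.

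**Key words and phrases:** Poisson–Boltzmann theory, Legendre transform, dielectric boundary, gradient flow, weak–strong uniqueness, convergence.

## 1 Introduction

Variational implicit-solvent models [8, 22] describe a charged molecule in salt water by a dielectric boundary $\Gamma$. Let $\Omega\subset\mathbb R^3$ be the system region and $\chi$ the characteristic function of the molecular region. The permittivity $\varepsilon_\chi$ equals $\varepsilon_-$ where $\chi=1$ and $\varepsilon_+$ where $\chi=0$. The Poisson–Boltzmann (PB) energy is
$$E[\chi]=\max_{\phi=g\text{ on }\partial\Omega}\int_\Omega\Big[-\frac{\varepsilon_\chi}{2}|\nabla\phi|^2+f\phi-(1-\chi)B(\phi)\Big]dx,\tag{1.1}$$
where $f$ is the fixed charge density and the convex function $B$ describes the ions. The total energy is
$$G[\chi]=\gamma P(\chi)+\int\chi U\,dx+E[\chi].\tag{1.2}$$
Here $\gamma>0$, $P(\chi)$ is the area of $\Gamma$, and $U$ collects pressure and van der Waals effects. Conformations are computed by steepest descent of $G$, that is, by moving $\Gamma$ with the normal velocity
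$$v_n=-(\gamma\kappa+U+F).\tag{1.3}$$
The normal $n$ points into the solvent, $\kappa=\nabla\cdot n$, and the electrostatic term is [16]
$$F=\frac12\Big(\frac1{\varepsilon_-}-\frac1{\varepsilon_+}\Big)|\varepsilon_\chi\partial_n\phi_\chi|^2+\frac12(\varepsilon_+-\varepsilon_-)|\nabla_\Gamma\phi_\chi|^2+B(\phi_\chi),$$
with $\phi_\chi$ the maximizer in (1.1).

The Legendre-transformed PB (LTPB) formulation of Maggs [20] and of Ciotti and Li [6] turns (1.1) into a minimum over electric displacements. Huang and Li [13] removed its constraint by a penalty, and proposed a min-min algorithm that alternates boundary updates with a few iterations for the displacement. They asked how stable and efficient this is compared with the max-min iteration, and tested both on spheres. Two more basic questions lie behind theirs. Does the descent (1.3) have a meaning for general shapes and all times? Can a min-min iteration with incomplete field solves follow it?

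To our knowledge, neither question has been answered. For this model, the stability of cylinders is studied in [5] and static phase-field limits in [7]. Shape flows with an inclusion principle are treated in [3], but no such principle is available for (1.3). For surface diffusion with elasticity, smooth solutions are constructed in [11] for short times and near stable equilibria.

The closest results are those of Hensel and Laux [12], who prove existence and weak–strong uniqueness for varifold solutions of mean curvature flow, and of Fischer, Hensel, Laux, and Simon [10], who prove weak–strong uniqueness for the Mullins–Sekerka flow. The nonlocal terms in [10] are handled by reducing to a graph, which is possible because the dissipation controls the curvature. For (1.3), the dissipation controls only the sum $\gamma\kappa+F$, and $F$ is not defined on a rough boundary.

We prove the following, for smooth $f,g,U$ and any $\varepsilon_\pm>0$.

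1. We construct a min-min algorithm with time step $\tau$, averaging length $\delta$, and penalty parameter $\mu$. Its field step need only remove a fraction $\lambda$ of the current energy error. Its energy is nonincreasing for every $\tau$ (Theorem 3.1).

2. Suppose that the initial field error and
$$\eta:=\mu+\frac\delta\mu+\frac{\tau}{\lambda\delta^2}\tag{1.4}$$
tend to zero. Then the iterates from any closed $C^2$ boundary converge, along a subsequence, to a weak solution of (1.3) on $[0,\infty)$ (Theorem 3.5).

3. Every weak solution coincides with the smooth solution of the same initial boundary while the latter exists in $\Omega$ (Theorem 5.2). On that interval the algorithm has $L^1$ error $O(\eta^{1/2})$ if the initial field error in energy is $O(\eta)$ (Theorem 5.3). Convergence is uniform for all time if the smooth solution tends, in $L^1$ and in energy, to a strict $L^1$-local minimizer (Corollary 5.4).

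The key to the third result is Theorem 4.2, which expands quadratic functionals of the electric field about a smooth boundary without any graph representation. Fischer and Hensel [9] met a related difficulty for two fluids of different viscosities, and treated it with a local height function at the price of a logarithmic loss. We use a double-layer corrector and have no such loss.

The notion of solution and the two error functionals are adapted from [12]. Our boundary step is that of [1, 17] in the convex form of [4], and testing it with smooth deformations follows an idea of [15]. Averaged characteristic functions are common in shape optimization [2, 21]. What makes these tools work together here is that the penalized functional of [13] is unconstrained and *affine* in $\chi$.

Our algorithm is not discretized in space, and we do not claim that the regime (1.4) or the rate is optimal. After the first singularity, we prove neither uniqueness nor integer multiplicity. Point charges are excluded, and we make no claim about the max-min iteration.

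Section 2 defines weak solutions. Section 3 presents the algorithm and proves global existence. Section 4 contains the expansion, and section 5 the uniqueness and error estimates. The Appendix treats short-time smooth existence.

## 2 Gradient Flow of a Dielectric Boundary

### 2.1 A brief review of the theory

Let $\Omega$ be a bounded $C^\infty$ domain and $f,g\in C^\infty(\overline\Omega)$. Let $B\in C^\infty(\mathbb R)$ satisfy $B(0)=B'(0)=0$ and $\inf B''>0$. This includes $s^2/2$ and $\cosh s-1$. The Legendre transform $B^*$ is then smooth, with a positive and bounded second derivative.

To avoid a contact condition on $\partial\Omega$, we place $\overline\Omega$ in the interior of a periodic box $\mathbb T$. Characteristic functions and their perimeters are taken on $\mathbb T$, and $U\in C^\infty(\mathbb T)$. Integrals involving a potential or displacement are over $\Omega$. For a diffeomorphism $\Phi$, we write $\Phi\chi=\chi\circ\Phi^{-1}$. For a smooth vector field $X$ vanishing near $\partial\Omega$, set
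$$S_X(\chi,\phi)=\int_\Omega\Big\{\varepsilon_\chi\nabla\phi\cdot(\nabla X)\nabla\phi-\Big[\frac{\varepsilon_\chi}2|\nabla\phi|^2+(1-\chi)B(\phi)\Big]\nabla\cdot X+\phi\,\nabla\cdot(fX)\Big\}dx.$$

We use the following known facts.

**Theorem 2.1** (cf. [14, 16]). (1) *The maximizer $\phi_\chi$ is the unique bounded weak solution of*
$$-\nabla\cdot\varepsilon_\chi\nabla\phi+(1-\chi)B'(\phi)=f\ \text{ in }\Omega,\qquad\phi=g\ \text{ on }\partial\Omega.$$
*It satisfies $\|\phi_\chi\|_{H^1}+\|\phi_\chi\|_\infty\le M$, with $M$ independent of $\chi$, and*
$$\|\phi_{\chi'}-\phi_\chi\|_{H^1}^2\le C\int|\chi'-\chi|(1+|\nabla\phi_\chi|^2).\tag{2.1}$$

(2) *Let $\Gamma\subset\Omega$ be smooth. Let $\Phi_h$ be diffeomorphisms, equal to the identity near $\partial\Omega$ and smooth in a finite-dimensional parameter $h$. Then $\phi_{\Phi_h\chi}\circ\Phi_h$ is smooth in $(h,x)$ up to the boundary on each side of $\Gamma$. If $\Phi_h$ is the flow of $X$, then*
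$$\frac{d}{dh}E[\Phi_h\chi]\Big|_{h=0}=S_X(\chi,\phi_\chi)=\int_\Gamma F\,X\cdot n\,dS.$$

Estimate (2.1) follows by subtracting the two equations. The smoothness follows from Schauder estimates for transmission problems and the implicit function theorem. The $L^\infty$ bound uses only the bounds on the permittivity and the fact that the ionic term has the sign of $\phi$. We may therefore use the same bound $M$ for the averaged equations of section 3.

### 2.2 Weak solutions

A *generalized boundary* of $\chi$ is a finite nonnegative measure $\mathsf V$ on $\mathbb T\times S^2$, an oriented varifold, such that
$$\int\chi\,\nabla\cdot Y\,dx=\int Y(x)\cdot\nu\,d\mathsf V(x,\nu)\qquad\forall Y\in C^1(\mathbb T;\mathbb R^3).\tag{2.2}$$
The *natural* one, $\mathsf V_\chi$, is the area measure of the reduced boundary with $\nu=n(x)$. Let $G[\chi,\mathsf V]$ denote (1.2) with $P(\chi)$ replaced by the mass of $\mathsf V$.

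A *test pair* consists of a smooth function $\zeta(t,x)$ and a smooth vector field $X(t,x)$ vanishing near $\partial\Omega$. For such a pair, define
$$N_t(\chi,\mathsf V,\phi)=\int\Big[\gamma\big(\nabla\cdot X-\nu\cdot(\nabla X)\nu\big)+\frac{|X|^2+\zeta^2}2\Big]d\mathsf V+\int\chi\big[\nabla\cdot(UX)+\partial_t\zeta\big]dx+S_X(\chi,\phi).$$

**Definition 2.2.** Let $\chi\in C([0,\infty);L^1(\mathbb T;\{0,1\}))$ with $P(\chi(0))<\infty$. Let $\mathsf V_t$ be a measurable family of bounded mass that is a generalized boundary of $\chi(t)$ for a.e. $t$, with $\mathsf V_0=\mathsf V_{\chi(0)}$. We call $(\chi,\mathsf V)$ a *weak solution* of (1.3) if every test pair satisfies
$$\Big[G[\chi(t),\mathsf V_t]+\int\chi\zeta\,dx\Big]_{t=t'}^{t=t''}\le\int_{t'}^{t''}N_t\big(\chi(t),\mathsf V_t,\phi_{\chi(t)}\big)\,dt\tag{2.3}$$
for a.e. $t'<t''$, and also for $t'=0$ and a.e. $t''$.

This is De Giorgi's energy inequality in dual form. Optimizing over $\zeta$ produces half the squared $L^2$ norm of the velocity. Optimizing over $X$ produces half the squared $L^2$ norm of the total force. Smooth solutions satisfy (2.3) by Young's inequality.

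## 3 A Min-Min Algorithm and Global Weak Solutions

### 3.1 The algorithm and its stability

Let $\tau,\mu>0$, $0<\delta<1/2$, and $0<\lambda\le1$. The kernel $K(x)=4\pi^{-2}(1+|x|^2)^{-3}$ has integral one. With $K_\delta=\delta^{-3}K(\cdot/\delta)$ acting on periodic functions, set
$$\theta[\chi]=\delta+(1-2\delta)K_\delta*\chi .$$
For $D\in H(\mathrm{div},\Omega)$, write $y=f-\nabla\cdot D$ and define
$$j_-(D)=\frac{|D|^2}{2\varepsilon_-}+\frac{y^2}{2\mu},\qquad j_+(D)=\frac{|D|^2}{2\varepsilon_+}+B^*(y),$$
$$J_\theta[D]=\int_\Omega\big[\theta j_-(D)+(1-\theta)j_+(D)\big]dx+\int_{\partial\Omega}gD\cdot n\,dS.$$
For $\theta=\chi$, this is the penalized LTPB functional of [13].

Let $\chi_0$ have a closed $C^2$ boundary $\Gamma_0\subset\Omega$, and let $D_0\in H(\mathrm{div},\Omega)$. We write
$$t_k=k\tau,\qquad\theta_k=\theta[\chi_k],\qquad\mathrm{gap}_k=J_{\theta_k}[D_k]-\min J_{\theta_k}.$$
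Let $\Gamma_k$ be the boundary of $\chi_k$ and $d_k$ the signed distance to it, negative where $\chi_k=1$.

**The min-min algorithm.** Given $\chi_k$ and $D_k$.

- Compute $F_k=(1-2\delta)K_\delta*\big(1_\Omega[j_-(D_k)-j_+(D_k)]\big)$, and let $\chi_{k+1}$ minimize
$$\gamma P(\chi)+\int\chi\,(U+F_k+d_k/\tau)\,dx.\tag{3.1}$$
If $\Gamma_k=\emptyset$, set $\chi_{k+1}=\chi_k$ and read all terms containing $d_k$ as zero.
- Choose any $D_{k+1}$ such that
$$\lambda\,\mathrm{gap}_{k+1}\le J_{\theta_{k+1}}[D_k]-J_{\theta_{k+1}}[D_{k+1}].\tag{3.2}$$

By the coarea formula, (3.1) is solved by minimizing the same convex functional over $[0,1]$-valued functions and thresholding [4]. Its forcing is Lipschitz. Hence each $\Gamma_k$ is a closed $C^2$ surface, by the regularity theory in three dimensions [19] and Schauder estimates.

Condition (3.2) holds after one step of any solver that multiplies the energy error by at most $1-\lambda$. For example, if $\delta\le\mu\le1$, then $J_\theta$ is strongly convex on $H(\mathrm{div},\Omega)$ with modulus $c\delta/\mu$, and its gradient has Lipschitz constant $C/\mu$. One gradient step in that space is therefore admissible with $\lambda=c\delta$.

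Define
$$\mathcal J_k[\chi]=\gamma P(\chi)+\int\chi U+J_{\theta[\chi]}[D_k],\qquad\mathcal G_k=\mathcal J_k[\chi_k]+\lambda\,\mathrm{gap}_k,$$
and $A_k=\tau^{-1}\int(\chi_{k+1}-\chi_k)d_k\ge0$.

**Theorem 3.1.** *For all admissible parameters, the energy $\mathcal J_k[\chi_k]$ is nonincreasing in $k$, and*
$$\mathcal G_{k+1}+A_k+\lambda\,\mathrm{gap}_k\le\mathcal G_k.$$

*Proof.* Since $J_\theta$ is affine in $\theta$, (3.1) differs from $\mathcal J_k[\chi]+\tau^{-1}\int(\chi-\chi_k)d_k$ by a constant. By (3.2), $\mathcal G_{k+1}\le\mathcal J_k[\chi_{k+1}]$. Thus every competitor $\chi$ satisfies
$$\mathcal G_{k+1}-\mathcal G_k+A_k+\lambda\,\mathrm{gap}_k\le\mathcal J_k[\chi]-\mathcal J_k[\chi_k]+\frac1\tau\int(\chi-\chi_k)d_k.\tag{3.3}$$
Taking $\chi=\chi_k$ gives the inequality, and hence $\mathcal J_{k+1}[\chi_{k+1}]\le\mathcal G_{k+1}\le\mathcal J_k[\chi_k]$. □

### 3.2 A discrete energy inequality

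From now on $\mathrm{gap}_0\le1$ and $\eta$ is small. In particular, $\delta\le\mu\le\eta\le1$ and $\tau\le\lambda\delta^2$. Constants, and the required smallness of $\eta$, depend on the data, on $\Gamma_0$, and on the test functions. They do not depend on $k$ or on the parameters.

Let $\varepsilon_\theta=(\theta/\varepsilon_-+(1-\theta)/\varepsilon_+)^{-1}$, and let $B_\theta$ be the Legendre transform of $y\mapsto\theta y^2/(2\mu)+(1-\theta)B^*(y)$. For $\theta=\theta[\chi]$, let $\hat\phi$ be the smooth solution of
$$-\nabla\cdot\varepsilon_\theta\nabla\hat\phi+B_\theta'(\hat\phi)=f\ \text{ in }\Omega,\qquad\hat\phi=g\ \text{ on }\partial\Omega.\tag{3.4}$$
As in [6], integration by parts shows that $\hat D=-\varepsilon_\theta\nabla\hat\phi$ minimizes $J_\theta$, and that
$$\min J_\theta=\max_{\phi=g\text{ on }\partial\Omega}\int\Big[-\frac{\varepsilon_\theta}2|\nabla\phi|^2+f\phi-B_\theta(\phi)\Big],$$
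with maximizer $\hat\phi$. Since $0\le B_\theta(s)\le\mu s^2/2+B(s)$, this value is bounded. Theorem 3.1 then gives
$$\sup_kP(\chi_k)+\sum_k(A_k+\lambda\,\mathrm{gap}_k)\le C.\tag{3.5}$$

Write $\hat j_\pm=j_\pm(\hat D)$ and $\hat y=f-\nabla\cdot\hat D=B'_\theta(\hat\phi)$. Let $\beta_\pm(D)\ge0$ be the remainder in the first-order Taylor expansion of $j_\pm$, as a function of $(D,y)$, about $(\hat D,\hat y)$. Since $\hat D$ is stationary,
$$J_\theta[D]-\min J_\theta=\int\big[\theta\beta_-+(1-\theta)\beta_+\big].\tag{3.6}$$
We measure the averaging and penalty errors by
$$\omega=\min\{1,\ \mu+|\theta-\chi|/\mu\},\qquad\rho[\chi]=\int\omega\,(1+|\nabla\phi_\chi|^2).$$

Let $\phi\in H^1(\Omega)$ have boundary values $g$, with $|\phi|\le M$. We say that $\phi$ has *defect at most $\rho$* for $\chi$ if there is $\mathbf H=(H,H_0)$ with $\int(|\mathbf H|+|\mathbf H|^2)\le\rho$ such that
$$\int\varepsilon_\chi\nabla\phi\cdot\nabla z+\big[(1-\chi)B'(\phi)-f\big]z=\int H\cdot\nabla z+H_0z\qquad\forall z\in H^1_0(\Omega).$$

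**Lemma 3.2.** *Let $P(\chi)\le C$ and $\rho=\rho[\chi]$.*

(1) *We have $\int\omega\le C\eta$ and*
$$\|\hat\phi-\phi_\chi\|_{H^1}^2+\int\omega(1+|\nabla\hat\phi|^2)+\big|\min J_\theta-E[\chi]\big|\le C\rho.$$
*Moreover, $\hat\phi$ has defect at most $C\rho$ for $\chi$.*

(2) *We have $\int\theta(1-\theta)(1+\hat j_\pm)\le C\rho$ and $K_\delta*(1_\Omega\hat j_\pm)\le C\delta^{-2}$.*

(3) *For every $D$ and $0<\sigma\le1$, we have $|j_\pm(D)-\hat j_\pm|\le C\beta_\pm/\sigma+C\sigma(1+\hat j_\pm)$ pointwise.*

*Proof.* (1) The kernel has a finite first moment, so $\|\theta-\chi\|_1\le C\delta$ and $\int\omega\le C\eta$.

For $|s|\le M$ and $\theta\in[0,1]$, the number $y=B_\theta'(s)$ solves
$$\theta y/\mu+(1-\theta)B^{*\prime}(y)=s.$$
Both terms have the sign of $s$, and one of $\theta$, $1-\theta$ is at least $1/2$. Hence $\theta|y|/\mu\le M$ and $|y|\le C$. Differentiation gives $|\partial_\theta y|\le C/\mu$. Since $B_0=B$ and $B_1(s)=\mu s^2/2$, we obtain
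$$|\varepsilon_\theta-\varepsilon_\chi|+|B_\theta'(s)-(1-\chi)B'(s)|+|B_\theta(s)-(1-\chi)B(s)|\le C\omega.\tag{3.7}$$
Subtract the equations for $\hat\phi$ and $\phi_\chi$, and test with their difference. By (3.7) and the monotonicity of $B'_\theta$, this bounds the first term in (1), and hence the second. For the third, use each maximizer as a trial function in the other problem. The defect bound follows from (3.7) and the second term.

(2) We have $\theta(1-\theta)\le|\theta-\chi|\le\omega$ and
$$\theta(1-\theta)\hat y^2/\mu\le C\min\{1,|\theta-\chi|/\mu\}\le C\omega.$$
With (1), this proves the first bound. Next let $\tilde K$ be the periodization of $K_\delta(x-\cdot)$, so that $|\nabla\tilde K|\le C\tilde K/\delta$. Testing (3.4) with $(\hat\phi-g)\tilde K$ gives $\int\tilde K|\nabla\hat\phi|^2\le C\delta^{-2}$. The other terms in $\hat j_\pm$ are at most $C/\mu\le C/\delta$.

(3) For the quadratic terms this is Young's inequality. For the term $B^*$, put $r=|y-\hat y|$. Since $|\hat y|\le C$, its linear part is at most $Cr$ and its remainder is at least $c\min\{r,r^2\}$. Finally, $r\le\sigma+\min\{r,r^2\}/\sigma$. □

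Write $\rho_k=\rho[\chi_k]$, $\mathsf V_k=\mathsf V_{\chi_k}$, and let $\hat\phi_k$ solve (3.4) with $\theta=\theta_k$. By Lemma 3.2,
$$\mathcal G_k=G[\chi_k]+(1+\lambda)\,\mathrm{gap}_k+O(\rho_k).\tag{3.8}$$
The next two lemmas produce the force and the velocity parts of (2.3).

**Lemma 3.3.** *For a smooth field $X$ vanishing near $\partial\Omega$,*
$$\frac{\mathcal G_{k+1}-\mathcal G_k+A_k}{\tau}\le\int_{\Gamma_k}\Big(\gamma\nabla_\Gamma\cdot X+\frac{|X|^2}2\Big)+\int\chi_k\nabla\cdot(UX)+S_X(\chi_k,\hat\phi_k)+C(\rho_k+\tau).$$

*Proof.* Let $\Phi_h$ be the flow of $X$, and take $\chi=\Phi_\tau\chi_k$ in (3.3). The area and $U$ terms change by $\tau$ times their first variations, up to $O(\tau^2)$. For $x\in\Gamma_k$ we have $|d_k(\Phi_hx)|\le h|X(x)|+Ch^2$. Therefore
$$\frac1\tau\int(\chi-\chi_k)d_k=\frac1\tau\int_0^\tau\!\!\int_{\Phi_h\Gamma_k}d_k\,X\cdot n\,dS\,dh\le\frac\tau2\int_{\Gamma_k}|X|^2+C\tau^2.$$

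It remains to treat the electrostatic term. Put $\theta=\theta_k$, $\theta'=\theta[\chi]$, and $\alpha=\theta(1-\theta)$. The first two derivatives of $K$ are bounded by $CK$. Applying this to both $\chi_k$ and $1-\chi_k$ gives
$$\delta|\nabla\theta|+\delta^2|\nabla^2\theta|\le C\alpha.$$
In particular, $\alpha$ has comparable values at points within distance $\delta$. Since $K$ is radial and $|x||\nabla K|\le CK$, we also have
$$K_\delta(\Phi_\tau x-\Phi_\tau x')\det\nabla\Phi_\tau(x')=(1+O(\tau))K_\delta(x-x').$$
Integrating against $\chi_k$ and against $1-\chi_k$ gives $|\theta'\circ\Phi_\tau-\theta|\le C\tau\alpha$. Taylor's formula and $\tau\le\delta^2$ now yield
$$|\theta'-\theta+\tau X\cdot\nabla\theta|\le C\tau\alpha,\qquad|\theta'-\theta|\le C(\tau/\delta)\alpha.$$
By Lemma 3.2(2), (3) and (3.6),
$$J_{\theta'}[D_k]-J_\theta[D_k]\le-\tau\int(\hat j_--\hat j_+)X\cdot\nabla\theta+C\tau\rho_k+C_1\frac\tau\delta\Big(\frac{\mathrm{gap}_k}\sigma+\sigma\rho_k\Big).$$
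Choose $\sigma=C_1\tau/(\lambda\delta)\le1$. The last term is then at most $\lambda\,\mathrm{gap}_k+C\tau\rho_k$, and $\lambda\,\mathrm{gap}_k$ cancels in (3.3).

Finally, $\hat j_--\hat j_+$ is the partial derivative in $\theta$ of $L=-\frac12\varepsilon_\theta|\nabla\hat\phi_k|^2-B_\theta(\hat\phi_k)$. Expand $0=\int\nabla\cdot(LX)$ by the chain rule, and use (3.4) tested with $X\cdot\nabla\hat\phi_k$. This gives
$$-\int(\hat j_--\hat j_+)X\cdot\nabla\theta=\int\big[\varepsilon_\theta\nabla\hat\phi_k\cdot(\nabla X)\nabla\hat\phi_k+L\,\nabla\cdot X+\hat\phi_k\nabla\cdot(fX)\big].$$
By (3.7) and Lemma 3.2(1), the right side is $S_X(\chi_k,\hat\phi_k)+O(\rho_k)$. □

**Lemma 3.4.** *There are sets $\Sigma_k\subset\mathbb T$, $k\ge-1$, with $\sum_k|\Sigma_k|\le C\delta$, such that every smooth $\zeta$ satisfies*
$$\int(\chi_{k+1}-\chi_k)\zeta\le A_k+\frac\tau2\int_{\Gamma_k}\zeta^2+C\big(\tau\eta+|\Sigma_{k-1}|\big).$$

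*Proof.* Let $\Sigma_{-1}=\emptyset$ and
$$\Sigma_k=\Big\{K_\delta*\big(1_\Omega[\beta_-(D_k)+\beta_+(D_k)]\big)>\frac1{\lambda\delta^2}\Big\}.$$
Since $\delta\le\theta_k\le1-\delta$, (3.6) gives $|\Sigma_k|\le\delta\lambda\,\mathrm{gap}_k$. By (3.5), these volumes have sum at most $C\delta$.

We claim that $\tau|\kappa(x)|\le C\eta$ whenever $x\in\Gamma_k$ lies within $\delta$ of a point outside $\Sigma_{k-1}$. For $k=0$ this holds because $\Gamma_0$ is $C^2$. Let $k\ge1$. The kernel $K_\delta$ changes by a bounded factor under shifts of length $2\delta$. So Lemma 3.2(2), and (3) with $\sigma=1$, give
$$|U+F_{k-1}|\le L_0:=C/(\lambda\delta^2)\quad\text{on the ball }\mathbb B_\delta(x).$$

Suppose that $d_{k-1}(x)\ge\delta+\tau(L_0+C_2/\delta)$. The forcing in the problem solved by $\chi_k$ is then at least $C_2/\delta$ on this ball. Let $V(r)=\int_{\mathbb B_r(x)}\chi_k>0$. Removing $\mathbb B_r(x)$ from the minimizer gives, for a.e. $r<\delta$,
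$$\gamma\,\mathrm{Area}(\Gamma_k\cap\mathbb B_r(x))+(C_2/\delta)V(r)\le\gamma V'(r).$$
The isoperimetric inequality gives $V'\ge cV^{2/3}$, so $V(\delta/2)\ge c\delta^3$. The second term then gives $V(\delta)\ge c\delta^3e^{C_2/(2\gamma)}$, which is impossible for large $C_2$. Adding balls bounds $-d_{k-1}(x)$ in the same way. Thus $|d_{k-1}(x)|\le C\eta$. The claim follows from the Euler–Lagrange equation $\gamma\kappa=-(U+F_{k-1}+d_{k-1}/\tau)$.

Since $\chi_{k+1}-\chi_k\in\{0,\operatorname{sgn}d_k\}$ a.e.,
$$\int(\chi_{k+1}-\chi_k)\zeta-A_k\le\int\big[\operatorname{sgn}(d_k)(\zeta-d_k/\tau)\big]_+ .$$
The integrand is at most $\|\zeta\|_\infty$, so $\Sigma_{k-1}$ contributes at most $C|\Sigma_{k-1}|$. Any other point where it is positive has the form $x+rn(x)$, with $x$ a nearest point of $\Gamma_k$ and $|r|\le\tau\|\zeta\|_\infty\le\delta$.

The Jacobian of $(x,r)\mapsto x+rn(x)$ is $(1+r\kappa_1)(1+r\kappa_2)$, where $\kappa_i$ are the principal curvatures. Both factors are nonnegative because $x$ is a nearest point. By the claim, the Jacobian is at most $(1+r\kappa/2)^2\le1+C\eta$. Moreover, $\zeta(x+rn)=\zeta(x)+O(\tau)$ and
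$$\int_{\mathbb R}\big[\operatorname{sgn}(r)(\zeta(x)-r/\tau)\big]_+dr=\frac\tau2\zeta(x)^2.$$
The area formula and (3.5) complete the proof. □

For a test pair, apply Lemma 3.3 to $X(t_k)$ and Lemma 3.4 to $\zeta(t_{k+1})$. The terms $A_k$ cancel. Summing gives, for $t_l\le t_{l'}\le T$,
$$\Big[\mathcal G_k+\int\chi_k\zeta(t_k)\Big]_{k=l}^{k=l'}\le\sum_{k=l}^{l'-1}\tau\big[N_{t_k}(\chi_k,\mathsf V_k,\hat\phi_k)+C\rho_k\big]+C\eta,\tag{3.9}$$
where $C$ now depends also on $T$.

### 3.3 Passage to the limit

**Theorem 3.5.** *Let $\chi_0$ have a closed $C^2$ boundary in $\Omega$. Consider any sequence of runs of the algorithm from $\chi_0$ with $\eta+\mathrm{gap}_0\to0$. Along a subsequence, $\chi_{\lfloor t/\tau\rfloor}\to\chi(t)$ in $L^1$, locally uniformly in $t\ge0$, and $\mathsf V_{\lfloor t/\tau\rfloor}dt\rightharpoonup\mathsf V_t\,dt$. The limit is a weak solution on $[0,\infty)$ with $\chi(0)=\chi_0$.*

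*Proof.* By (3.5), all iterates lie in a set $\mathcal K=\{P\le C\}$, which is compact in $L^1$. By (2.1), $\{\phi_\chi:\chi\in\mathcal K\}$ is compact in $H^1$. The functions $|\nabla\phi_\chi|^2$ are thus uniformly integrable, and Lemma 3.2(1) gives
$$\sup_k\rho_k\to0.\tag{3.10}$$

Apply Lemma 3.4 to $\pm a\zeta$, with $a>0$ and $\zeta$ independent of time. Uniformly for $|t_l-t_k|\le1$, we get
$$\Big|\int(\chi_l-\chi_k)\zeta\Big|\le\frac Ca+Ca|t_l-t_k|\,\|\zeta\|_\infty^2+C_{a,\zeta}\,\eta.$$
On the compact set $\mathcal K$, any prescribed $L^1$ closeness follows from closeness of finitely many such integrals. Hence for each $\sigma>0$ there is $h_\sigma>0$ such that, for small $\eta$,
$$\|\chi_l-\chi_k\|_1\le\sigma\quad\text{whenever }|t_l-t_k|\le h_\sigma.\tag{3.11}$$
The Arzelà–Ascoli theorem gives the continuous limit $\chi$. The mass bound gives the limit $\mathsf V_t\,dt$, and (2.2) passes to the limit for a.e. $t$.

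By Helly's theorem, the nonincreasing functions $\mathcal G_{\lfloor t/\tau\rfloor}$ converge pointwise along a further subsequence. By (3.5), $\sum\tau\,\mathrm{gap}_k\le C\tau/\lambda\to0$. Integrating (3.8) over time intervals therefore identifies their limit as $G[\chi(t),\mathsf V_t]$ for a.e. $t$. At $t=0$ the limit is $G[\chi_0]$.

Finally, $N_t$ is affine in $\mathsf V$, and $\hat\phi_{\lfloor t/\tau\rfloor}\to\phi_{\chi(t)}$ strongly in $H^1$. So (3.9) passes to the limit and gives (2.3). □

## 4 Electrostatics Near a Smooth Boundary

### 4.1 A corrector for rough perturbations

Fix $\bar\chi$ with a smooth closed boundary $\bar\Gamma\subset\Omega$, and write $\bar\phi=\phi_{\bar\chi}$ and $\bar\varepsilon=\varepsilon_{\bar\chi}$. Let $\bar d\in C^\infty(\mathbb T)$ equal the signed distance in a tubular neighborhood of $\bar\Gamma$ contained in $\Omega$, and have its strict sign elsewhere. Let $\xi=\varpi\nabla\bar d$, where $\varpi$ is smooth and supported in that neighborhood, $\varpi=1$ on $\bar\Gamma$, and $0\le\varpi\le1-c\bar d^{\,2}$. Then
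$$|\nu-\xi|^2+\bar d^{\,2}+(1-\varpi)\le C(1-\xi\cdot\nu)\qquad\forall\nu\in S^2.\tag{4.1}$$

Let $\chi$ have a generalized boundary $\mathsf V$ whose mass is below a fixed bound, and let $\phi$ have defect at most $\rho$ for $\chi$. Set
$$u=\chi-\bar\chi,\qquad\mathcal T=\int(1-\xi\cdot\nu)\,d\mathsf V,\qquad\mathcal W=\int u\bar d=\int|u\bar d|.$$
We write $Q\approx0$, and call $Q$ *negligible*, if for every $\sigma>0$
$$|Q|\le\sigma\mathcal T+C_\sigma(\mathcal W+\rho).$$
In this section, constants depend on the data, on $\bar\Gamma$, on the mass bound, and on the given coefficients. They do not depend on $(\chi,\mathsf V,\phi)$.

We often use the slab estimate
$$|\{|\bar d|\le t\}\cap\mathbb B_r(x)|\le Cr^2\min\{t,r\}\qquad(t>0,\ r\le C).\tag{4.2}$$
It gives $\|u\|_1\le Ct+\mathcal W/t$ for all $t>0$, and hence
$$\|u\|_1^2\le C\mathcal W.\tag{4.3}$$
A vector field $b$ on $\overline\Omega$ is *tangential* if it is Lipschitz and $b\cdot n=0$ on $\bar\Gamma$. Such a field satisfies $|b\cdot\xi|\le C|\bar d|$, so $|b\cdot\nu|^2\le C(1-\xi\cdot\nu)$ by (4.1).

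**Lemma 4.1.** (1) *For $z\in H^1_0(\Omega)$, we have $\int|uz|\le C\mathcal W^{1/2}\|\nabla z\|_2$.*

(2) *If $b$ is tangential, then $\|\nabla\cdot(ub)\|_{H^{-1}(\Omega)}^2\approx0$.*

(3) *If $a$ is smooth, there is a continuous $w\in H^1_0(\Omega)$ such that*
$$\|w\|_\infty\le C,\qquad\int(w^2+|uw|)\le C\mathcal W,\qquad\|\nabla w-ua\xi\|_2^2\approx0.$$
*Moreover, $\int u\,b\cdot\nabla w\approx0$ for every tangential $b$.*

*Proof.* (1) We first show that
$$\iint_{\Omega\times\Omega}\Big(\frac{|\bar d(x)-\bar d(x')|}{|x-x'|^3}+\frac1{|x-x'|}\Big)|u(x)u(x')|\,dx\,dx'\le C\mathcal W.\tag{4.4}$$
By symmetry, restrict to $|\bar d(x')|\le t:=|\bar d(x)|$. By (4.2), the integral of the kernel over the shell $r\le|x-x'|\le2r$ in this slab is at most $C(\min\{t,r\}^2/r+tr)$. The sum over dyadic $r\le\operatorname{diam}\Omega$ is at most $Ct$, which proves (4.4). Its second term says that $\|1_\Omega|u|\|^2_{\dot H^{-1}(\mathbb R^3)}\le C\mathcal W$, and (1) follows.

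(2) Extend $b$ to a Lipschitz field on $\mathbb T$. Since $b\cdot\nabla\bar\chi=0$,
$$q:=\nabla\cdot(ub)=b\cdot\nabla\chi+u\,\nabla\cdot b.$$
Let $\Theta_r$ be a standard mollifier. Fourier series give
$$\|q\|_{H^{-1}(\mathbb T)}^2\le C\int_0^1\|\Theta_r*q\|_2^2\,r\,dr.\tag{4.5}$$
We bound the integrand in two ways. By (4.2), $\Theta_r*|u|\le Ct/r+t^{-1}\Theta_r*|u\bar d|$ for all $t>0$. Optimizing in $t$ at each point gives $\|\Theta_r*|u|\|_2^2\le C\mathcal W/r$. Placing the derivative on the mollifier, we obtain
$$\|\Theta_r*q\|_2^2\le C\mathcal W/r^3.\tag{4.6}$$

Next let $\mathsf m$ and $\mathsf t$ be the spatial marginals of $\mathsf V$ and $(1-\xi\cdot\nu)\mathsf V$. By (2.2), $\mathsf m=\mathsf t-\xi\cdot\nabla\chi$. Integration by parts gives
$$|\Theta_r*(b\cdot\nabla\chi)|+|\Theta_r*(\xi\cdot\nabla\chi)|\le C/r.$$
The Cauchy–Schwarz inequality then gives
$$|\Theta_r*(b\cdot\nabla\chi)|^2\le C(\Theta_r*\mathsf m)(\Theta_r*\mathsf t)\le C(r^{-1}+\Theta_r*\mathsf t)\,\Theta_r*\mathsf t.$$
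Use the second bound where $\Theta_r*\mathsf t\le1/r$, and the first elsewhere. In both cases $|\Theta_r*(b\cdot\nabla\chi)|^2\le Cr^{-1}\Theta_r*\mathsf t$. Therefore
$$\|\Theta_r*q\|_2^2\le C(\mathcal T+\mathcal W)/r.\tag{4.7}$$
In (4.5), use (4.7) for $r<\sigma$ and (4.6) for $r>\sigma$. The result is $C\sigma(\mathcal T+\mathcal W)+C\mathcal W/\sigma$, which proves (2).

(3) Define on $\mathbb R^3$
$$w_0(x)=\int\frac{(x-x')\cdot\xi(x')}{4\pi|x-x'|^3}\,a(x')u(x')\,dx',$$
where the integral is over $\Omega$. Then $\nabla w_0$ is the gradient part of the Helmholtz decomposition of $ua\xi$. Hence $\|w_0\|_2^2\le\|ua\xi\|^2_{\dot H^{-1}}\le C\mathcal W$, and
$$\|\nabla w_0-ua\xi\|_2=\|\nabla\times(ua\xi)\|_{\dot H^{-1}}.$$
The components of this curl are $\nabla\cdot(ua\,\xi\times\mathbf e_i)$. The fields $a\,\xi\times\mathbf e_i$ are tangential and compactly supported in $\Omega$. So (2), with a cutoff and the Sobolev inequality, shows that the square of this norm is negligible.

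Taylor's formula gives
$$|(x-x')\cdot\xi(x')|\le|\bar d(x)-\bar d(x')|+C|x-x'|^2.$$
Thus $\int_\Omega|uw_0|\le C\mathcal W$ by (4.4). Also, $w_0$ is continuous, and $\|w_0\|_\infty\le C\|u\|_1^{1/3}\le C\mathcal W^{1/6}$. Let $w$ be the product of $w_0$ with a fixed cutoff in $C_c^\infty(\Omega)$ that equals one on the support of $\xi$. It has the first three properties.

For the last property, note that (2.2) extends by mollification to continuous $H^1$ fields. Applied to $w^2\xi$, it gives
$$\int w^2d\mathsf V\le\|w\|_\infty^2\mathcal T+\int\chi\,\nabla\cdot(w^2\xi)\le C\mathcal W^{1/3}\mathcal T+C\int\big(w^2+|uw|+|\nabla w-ua\xi|^2\big).$$
Since $\mathcal T$ is bounded, the right side is negligible. Applied to $wb$, (2.2) gives
$$\Big|\int u\,b\cdot\nabla w\Big|=\Big|\int w\,b\cdot\nu\,d\mathsf V-\int uw\,\nabla\cdot b\Big|\le C\mathcal T^{1/2}\Big(\int w^2d\mathsf V\Big)^{1/2}+C\mathcal W.$$
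This is negligible by Young's inequality. □

### 4.2 Expansion of quadratic functionals

Let $\mathsf A(x)$ be a smooth symmetric matrix and $q_0(x,s),q_1(x,s)$ smooth functions. Set
$$Z(\chi,\phi)=\int_\Omega\big[\varepsilon_\chi\mathsf A\nabla\phi\cdot\nabla\phi+\chi q_1(x,\phi)+q_0(x,\phi)\big]dx.$$
Both the PB functional and $S_X$ have this form. By *piecewise smooth* we mean smooth up to the boundary on each side of $\bar\Gamma$.

**Theorem 4.2.** *There is a piecewise smooth function $m$, independent of $(\chi,\mathsf V,\phi)$, such that*
$$Z(\chi,\phi)-Z(\bar\chi,\bar\phi)-\int_\Omega um\approx0.$$
*Moreover, $|\nabla\phi|\le C+|e|$ for a field $e$ with $\|e\|_2^2\approx0$.*

*Proof.* Write $\varepsilon=\varepsilon_\chi$, $[\varepsilon]=\varepsilon_--\varepsilon_+$, and $\varepsilon^\circ=\varepsilon_-\varepsilon_+/\bar\varepsilon$. Then
$$\varepsilon=\bar\varepsilon+[\varepsilon]u,\qquad\varepsilon u=\varepsilon^\circ u.$$
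Call a piecewise smooth field $Y$ *compatible* if its tangential part and $\bar\varepsilon Y\cdot n$ have no jump across $\bar\Gamma$. For such a field, choose a smooth $a$ equal to $-\bar\varepsilon Y\cdot n/(\varepsilon_-\varepsilon_+)$ on $\bar\Gamma$. Both traces of $Y+\varepsilon^\circ a\xi$ then equal the tangential part of $Y$, so this field is tangential.

*Step 1. The field.* Let $p=\nabla\bar\phi$. The field $[\varepsilon]p$ is compatible. With the corresponding $a$, the field $b=[\varepsilon]p+\varepsilon^\circ a\xi$ is tangential, and
$$\varepsilon(p+ua\xi)=\bar\varepsilon p+ub.$$
Take $w$ from Lemma 4.1(3), and put
$$v=\phi-\bar\phi,\qquad z=v-w,\qquad e=\nabla v-ua\xi=\nabla z+(\nabla w-ua\xi).$$
Subtracting the equations for $\phi$ and $\bar\phi$ gives, for all $\tilde z\in H^1_0(\Omega)$,
$$\int(ub+\varepsilon e)\cdot\nabla\tilde z+\big[(1-\chi)(B'(\phi)-B'(\bar\phi))-uB'(\bar\phi)\big]\tilde z=\int H\cdot\nabla\tilde z+H_0\tilde z.\tag{4.8}$$
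Here $B'(\phi)-B'(\bar\phi)=c(x)(z+w)$ with $0\le c(x)\le C$. Taking $\tilde z=z$ and using Lemma 4.1(1), we find
$$\|\nabla z\|_2^2\le C\big(\|\nabla\cdot(ub)\|_{H^{-1}}^2+\|\nabla w-ua\xi\|_2^2+\mathcal W+\rho\big)\approx0.$$
It follows from Lemma 4.1 that
$$\int(|e|^2+v^2+|uv|)\approx0.\tag{4.9}$$
Since $\nabla\phi=p+ua\xi+e$, this proves the last assertion of the theorem. For every tangential $b'$, Lemma 4.1 and $|b'\cdot\xi|\le C|\bar d|$ also give
$$\int u\,b'\cdot e=\int u\,b'\cdot\nabla z+\int u\,b'\cdot\nabla w-\int u^2a\,b'\cdot\xi\approx0.\tag{4.10}$$

*Step 2. The adjoint field.* Let $\psi\in H^1_0(\Omega)$ solve, for all $\tilde z\in H^1_0(\Omega)$,
$$\int\bar\varepsilon(2\mathsf Ap-\nabla\psi)\cdot\nabla\tilde z+\big[\bar\chi\,\partial_sq_1+\partial_sq_0-(1-\bar\chi)B''(\bar\phi)\psi\big]\tilde z=0,\tag{4.11}$$
with $\partial_sq_i$ evaluated at $\bar\phi$. This is a coercive linear transmission problem. Its solution is piecewise smooth, and $\bar\varepsilon(\nabla\psi-2\mathsf Ap)\cdot n$ has no jump.

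The field $Y'=[\varepsilon]\nabla\psi-2\mathsf Ab$ is compatible. Indeed, its tangential part has no jump. Since $b=[\varepsilon](p-(p\cdot n)n)$ on $\bar\Gamma$,
$$\bar\varepsilon Y'\cdot n=[\varepsilon]\big\{\bar\varepsilon(\nabla\psi-2\mathsf Ap)\cdot n+2(\bar\varepsilon p\cdot n)\,\mathsf An\cdot n\big\}$$
has no jump either. Choose $a'$ so that $b'=Y'+\varepsilon^\circ a'\xi$ is tangential. Let $w'$ be the corrector of Lemma 4.1(3) for $a'$, and put $e'=\nabla w'-ua'\xi$. Then $\|e'\|_2^2\approx0$, and $\int u\,b\cdot e'\approx0$ as in (4.10).

*Step 3. The expansion.* From $Z(\chi,\phi)-Z(\bar\chi,\bar\phi)$, subtract the left side of (4.8) with $\tilde z=\psi+w'$ and that of (4.11) with $\tilde z=v$. This is a negligible change, because the right side of (4.8) is at most $C\rho+\rho^{1/2}\|e'\|_2$ in absolute value. The terms containing gradients become
$$\varepsilon\mathsf A(p+ua\xi+e)\cdot(p+ua\xi+e)-\bar\varepsilon\mathsf Ap\cdot p-(ub+\varepsilon e)\cdot(\nabla\psi+ua'\xi+e')-\bar\varepsilon(2\mathsf Ap-\nabla\psi)\cdot(ua\xi+e).$$
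The coefficient of $e$ in the part linear in $(e,e')$ is
$$2\mathsf A(\bar\varepsilon p+ub)-\varepsilon\nabla\psi-\varepsilon ua'\xi-\bar\varepsilon(2\mathsf Ap-\nabla\psi)=-ub'.$$
The terms free of $e$ and $e'$ vanish where $u=0$. Where $u\ne0$, we have $u=1-2\bar\chi$ and $\varepsilon=\varepsilon^\circ$. So these terms equal $um_1$ for a fixed piecewise smooth $m_1$, and the whole expression is
$$um_1-u\,b'\cdot e-u\,b\cdot e'+\varepsilon\mathsf Ae\cdot e-\varepsilon e\cdot e'.$$
By Taylor's formula, the terms without gradients are
$$u\big[q_1(x,\bar\phi)+B'(\bar\phi)\psi\big]+O\big(|uv|+v^2+|uw'|+|vw'|\big).$$
By (4.9), (4.10), Step 2, and Lemma 4.1(3), the theorem holds with $m=m_1+q_1(x,\bar\phi)+B'(\bar\phi)\psi$. □

We never need to compute $m$, because of the following consequence.

**Corollary 4.3.** *For smooth $q_2(x)$ and $\ell(x,\nu)$, let*
$$\mathcal L(\chi,\mathsf V,\phi)=Z(\chi,\phi)+\int\chi q_2\,dx+\int\ell\,d\mathsf V.$$
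*Suppose that $\chi\mapsto\mathcal L(\chi,\mathsf V_\chi,\phi_\chi)$ has zero first variation at $\bar\chi$ under smooth flows compactly supported in $\Omega$. Let $\bar{\mathcal L}$ be its value there. Then*
$$|\mathcal L(\chi,\mathsf V,\phi)-\bar{\mathcal L}|\le C(\mathcal T+\mathcal W+\rho).$$
*If $\ell=0$, the difference is negligible.*

*Proof.* Extend $\ell$ to be homogeneous of degree one in $\nu$, and put $Y=\varpi\nabla_\nu\ell(x,\nabla\bar d)$. Euler's identity, Taylor's formula, and (4.1) give $|\ell-Y\cdot\nu|\le C(1-\xi\cdot\nu)$. Hence $\int\ell\,d\mathsf V=\int\chi\nabla\cdot Y+O(\mathcal T)$.

By Theorem 4.2, $\mathcal L-\bar{\mathcal L}$ equals $\int u\tilde m$ up to a negligible term and, if $\ell\ne0$, a term $O(\mathcal T)$. Here $\tilde m$ is fixed, bounded, and piecewise smooth near $\bar\Gamma$.

Deform $\bar\chi$ for a time $h>0$ by the field $\pm a\xi$, with $a\ge0$ smooth. Then $\mathcal T+\mathcal W=O(h^2)$ and
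$$\int u\tilde m=\pm h\int_{\bar\Gamma}a\,\tilde m^\pm+O(h^2),$$
where $\tilde m^\pm$ are the outer and inner traces. The hypothesis forces both traces to vanish. Thus $|\tilde m|\le C|\bar d|$, and $|\int u\tilde m|\le C\mathcal W$ for every $\chi$. □

## 5 Uniqueness and Error Estimates

### 5.1 A test pair adapted to the smooth flow

Let $\bar\chi(t)$, $0\le t\le T$, be a *smooth solution*: the closed embedded surfaces $\bar\Gamma(t)\subset\Omega$ are smooth, vary smoothly, and satisfy (1.3). Such a solution exists for a short time from every smooth initial surface; see the Appendix.

Choose $\bar d$ and $\xi$ smoothly in $t$. The constants of section 4 are then uniform on $[0,T]$. Extend the normal velocity to a smooth function $\bar v$ on $[0,T]\times\mathbb T$. For a constant $\Lambda$, take the test pair
$$X=\bar v\,\xi,\qquad\zeta=\bar v+\Lambda\bar d,$$
and define
$$\mathcal E=G[\chi,\mathsf V]-G[\bar\chi(t)]+\int u\zeta,\qquad\bar N_t=N_t(\bar\chi,\mathsf V_{\bar\chi},\bar\phi).$$

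**Lemma 5.1.** (1) *The quantity $\mathcal E-\gamma\mathcal T-\Lambda\mathcal W$ is independent of $\Lambda$, and is negligible with $\rho=0$.*

(2) *We have $\frac d{dt}\big(G[\bar\chi]+\int\bar\chi\zeta\big)=\bar N_t$. If $\phi$ has defect at most $\rho$, then*
$$|N_t(\chi,\mathsf V,\phi)-\bar N_t|\le C_\Lambda(\mathcal T+\mathcal W+\rho).$$

*Proof.* (1) The mass of $\mathsf V$ is $\mathcal T+\int\chi\nabla\cdot\xi$. The quantity in question is therefore the increment, from $\bar\chi$ to $\chi$, of
$$E[\chi]+\int\chi\,(U+\bar v+\gamma\nabla\cdot\xi).$$
Since $\nabla\cdot\xi=\kappa$ on $\bar\Gamma$, the first variation of this functional vanishes by (1.3). Apply Corollary 4.3 with $\ell=0$.

(2) Fix $t'\in[0,T]$ and a smooth flow $\Psi_h$ compactly supported in $\Omega$. Let $\Phi_t$ be the flow of $X$ with $\Phi_{t'}$ the identity. Put
$$\chi^{h,t}=\Phi_t\Psi_h\bar\chi(t'),\qquad Q(h,t)=G[\chi^{h,t}]+\int\chi^{h,t}\zeta(t).$$
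Then $\chi^{0,t}=\bar\chi(t)$, and $Q$ is smooth by Theorem 2.1. On $\bar\Gamma(t)$ we have $\gamma\kappa+U+F+\zeta=0$. Hence $\partial_hQ(0,t)=0$ for all $t$.

Differentiating in $t$ and completing the square gives
$$\partial_tQ(h,t)=N_t\big(\chi^{h,t},\mathsf V_{\chi^{h,t}},\phi_{\chi^{h,t}}\big)-\frac12\int|X-\zeta\nu|^2\,d\mathsf V_{\chi^{h,t}}.$$
The last integral is $O(h^2)$, because $X=\zeta n$ on $\bar\Gamma(t)$. Setting $h=0$ proves the identity in (2). Since $\partial_h\partial_tQ(0,t')=0$, the first variation of $N_{t'}$ vanishes at $\bar\chi(t')$. Corollary 4.3 gives the estimate. □

### 5.2 Weak–strong uniqueness

**Theorem 5.2.** *Let $\bar\chi$ be a smooth solution on $[0,T]$ and $(\chi,\mathsf V)$ any weak solution. Then*
$$\mathcal T(t)+\mathcal W(t)\le C\big(\mathcal T(0)+\mathcal W(0)\big)\qquad\text{for a.e. }t\in[0,T].$$
*The constant depends only on the data, the smooth solution, and an upper bound for $G[\chi(0)]$. If $\chi(0)=\bar\chi(0)$, then $\chi(t)=\bar\chi(t)$ for all $t\in[0,T]$, and $\mathsf V_t=\mathsf V_{\bar\chi(t)}$ for a.e. such $t$.*

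*Proof.* The zero test pair in (2.3) bounds the mass of $\mathsf V_t$ in terms of $G[\chi(0)]$. By Lemma 5.1(1), we can fix $\Lambda$ so that
$$\frac\gamma2\mathcal T+\mathcal W\le\mathcal E\le C(\mathcal T+\mathcal W).$$
Subtract the integrated identity of Lemma 5.1(2) from (2.3). The estimate in that lemma, with $\rho=0$, gives
$$\mathcal E(t)\le\mathcal E(0)+C\int_0^t\mathcal E .$$
Gronwall's inequality proves the bound.

For equal initial data, $\mathcal W=0$ and continuity in time give $\chi=\bar\chi$. Also, $\mathcal T=0$ and (4.1) show that $\mathsf V_t$ is concentrated on $\{(x,n(x)):x\in\bar\Gamma(t)\}$. Then (2.2) identifies it with $\mathsf V_{\bar\chi(t)}$. □

### 5.3 Convergence of the algorithm

**Theorem 5.3.** *Let $\bar\chi$ be a smooth solution on $[0,T]$, with displacement $\bar D=-\bar\varepsilon\nabla\bar\phi$. Run the algorithm from $\chi_0=\bar\chi(0)$ with $\mathrm{gap}_0\le1$. If $\eta$ is sufficiently small, then for all $t_k\le T$,*
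$$\|\chi_k-\bar\chi(t_k)\|_1^2+\int_{\Gamma_k}|n-\xi(t_k)|^2dS+\mathrm{gap}_k\le C(\eta+\mathrm{gap}_0),$$
$$\big|\mathcal G_k-G[\bar\chi(t_k)]\big|+\|D_k-\bar D(t_k)\|_2^2\le C(\eta+\mathrm{gap}_0)^{1/2}.$$
*The constant depends only on the data and the smooth solution.*

*Proof.* Let $\mathcal T_k,\mathcal W_k$ compare $(\chi_k,\mathsf V_k)$ with $\bar\chi(t_k)$, and put
$$\mathcal E_k=\mathcal G_k-G[\bar\chi(t_k)]+\int(\chi_k-\bar\chi(t_k))\zeta(t_k).$$
Apply the last assertion of Theorem 4.2 to $\phi_{\chi_k}$, which has defect zero. Since $\omega\le1$ and $\int\omega\le C\eta$, we get for every $\sigma>0$
$$\rho_k\le C\eta+\sigma\mathcal T_k+C_\sigma\mathcal W_k.\tag{5.1}$$
The constants here and in (3.8) do not depend on $\Lambda$. By Lemma 5.1(1), we can therefore fix $\Lambda$ so that
$$\frac\gamma2\mathcal T_k+\mathcal W_k+\mathrm{gap}_k\le\mathcal E_k+C\eta.\tag{5.2}$$
Moreover, $\mathcal E_0\le2\,\mathrm{gap}_0+C\eta$.

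Now subtract from (3.9) the identity of Lemma 5.1(2), integrated by the rectangle rule with error $O(\tau)$. The potential $\hat\phi_k$ has defect at most $C\rho_k$. So Lemma 5.1(2) and (5.1) give
$$\mathcal E_l\le\mathcal E_0+C\eta+C\sum_{k<l}\tau(\mathcal T_k+\mathcal W_k).$$
With (5.2), the discrete Gronwall inequality yields
$$|\mathcal E_k|+\mathcal T_k+\mathcal W_k+\mathrm{gap}_k+\rho_k\le C(\eta+\mathrm{gap}_0).$$
The first estimate follows from (4.1) and (4.3), and the energy estimate from the definition of $\mathcal E_k$. Finally, (3.6), Lemma 3.2(1), (2.1), and the boundedness of $\nabla\bar\phi$ give
$$\|D_k-\bar D(t_k)\|_2^2\le C\big(\mathrm{gap}_k+\rho_k+\|\chi_k-\bar\chi(t_k)\|_1\big).\qquad\square$$

For example, the choice $\mu=\delta^{1/2}$ and $\tau=\lambda\delta^{5/2}$ gives $\eta=3\delta^{1/2}$. Our last result gives a condition under which the algorithm selects the same conformation as the exact descent.

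**Corollary 5.4.** *Suppose that the smooth solution exists for all $t\ge0$, that $\bar\chi(t)\to\chi_\infty$ in $L^1$, and that $G[\bar\chi(t)]\to G[\chi_\infty]$. Suppose also that $\chi_\infty$ is a strict $L^1$-local minimizer of $G$. Then the iterates from $\bar\chi(0)$ satisfy*
$$\sup_{k\ge0}\|\chi_k-\bar\chi(t_k)\|_1\to0\qquad\text{as }\eta+\mathrm{gap}_0\to0.$$

*Proof.* Fix a small $r>0$. The sublevel sets of $G$ are compact in $L^1$. So there is $c>0$ such that $G\ge G[\chi_\infty]+3c$ on the shell $r\le\|\chi-\chi_\infty\|_1\le2r$. Choose $T$ such that, for $t\ge T-1$,
$$\|\bar\chi(t)-\chi_\infty\|_1<r/2,\qquad G[\bar\chi(t)]<G[\chi_\infty]+c.$$
Let $\eta+\mathrm{gap}_0$ be small. By Theorem 5.3, at $k=\lfloor T/\tau\rfloor$ we have $\|\chi_k-\chi_\infty\|_1<r$ and $\mathcal G_k<G[\chi_\infty]+2c$.

By Theorem 3.1, (3.8), and (3.10), no later iterate lies in the shell. By (3.11), no step can cross it. Hence the error is at most $2r$ after time $T$. Up to time $T$ it tends to zero by Theorem 5.3. □

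## Appendix

The following standard construction shows that the results of section 5 apply to every smooth initial boundary.

**Proposition A.1.** *If $\chi_0$ has a smooth closed boundary $\Gamma_0\subset\Omega$, then (1.3) has a smooth solution from $\chi_0$ on some interval $[0,T]$.*

*Proof.* Write nearby surfaces as normal graphs of a function $r$ over $\Gamma_0$. Let $h^{j,\alpha}$ denote the little Hölder spaces on $\Gamma_0$, with $j\ge1$ and $0<\alpha<1$. Pull the PB equation back to the fixed interface. Schauder estimates for transmission problems [14] and the implicit function theorem show that $r\mapsto F$ is smooth from $h^{j+1,\alpha}$ to $h^{j,\alpha}$, on graphs that are small in $C^1$.

Equation (1.3) thus takes the form
$$\partial_tr=a^{il}(x,r,\nabla r)\nabla_{il}r+\mathcal R(r),\qquad r(0)=0,$$
where $(a^{il})$ is uniformly elliptic and $\mathcal R:h^{j+1,\alpha}\to h^{j,\alpha}$ is smooth. Each linearization is a lower-order perturbation of an elliptic operator. It therefore generates an analytic semigroup on $h^{1,\alpha}$ with domain $h^{3,\alpha}$.

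The local existence theorem for smooth nonlinear equations with sectorial linearization [18, Chapter 8] gives a solution in $C([0,T];h^{3,\alpha})\cap C^1([0,T];h^{1,\alpha})$. If $r$ is bounded in $C^{j+1,\alpha}$, then the coefficients and $\mathcal R(r)$ are bounded in $C^{j,\alpha}$. Linear parabolic estimates [18, Chapter 5] then bound $r$ in $C^{j+2,\alpha}$. By induction $r$ is smooth in space, and the equation gives smoothness in time. □

## References

[1] F. Almgren, J. E. Taylor, and L. Wang. Curvature-driven flows: A variational approach. *SIAM J. Control Optim.*, 31:387–438, 1993.

[2] B. Bourdin. Filters in topology optimization. *Int. J. Numer. Methods Eng.*, 50:2143–2158, 2001.

[3] P. Cardaliaguet and O. Ley. Some flows in shape optimization. *Arch. Rational Mech. Anal.*, 183:21–58, 2007.

[4] A. Chambolle. An algorithm for mean curvature motion. *Interfaces Free Bound.*, 6:195–218, 2004.

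[5] L.-T. Cheng, B. Li, M. White, and S. Zhou. Motion of a cylindrical dielectric boundary. *SIAM J. Appl. Math.*, 73:594–616, 2013.

[6] B. Ciotti and B. Li. Legendre transforms of electrostatic free-energy functionals. *SIAM J. Appl. Math.*, 78:2973–2995, 2018.

[7] S. Dai, B. Li, and J. Lu. Convergence of phase-field free energy and boundary force for molecular solvation. *Arch. Rational Mech. Anal.*, 227:105–147, 2018.

[8] J. Dzubiella, J. M. J. Swanson, and J. A. McCammon. Coupling hydrophobicity, dispersion, and electrostatics in continuum solvent models. *Phys. Rev. Lett.*, 96:087802, 2006.

[9] J. Fischer and S. Hensel. Weak–strong uniqueness for the Navier–Stokes equation for two fluids with surface tension. *Arch. Rational Mech. Anal.*, 236:967–1087, 2020.

[10] J. Fischer, S. Hensel, T. Laux, and T. M. Simon. A weak-strong uniqueness principle for the Mullins–Sekerka equation. arXiv:2404.02682, 2024.

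[11] N. Fusco, V. Julin, and M. Morini. The surface diffusion flow with elasticity in three dimensions. *Arch. Rational Mech. Anal.*, 237:1325–1382, 2020.

[12] S. Hensel and T. Laux. A new varifold solution concept for mean curvature flow: Convergence of the Allen–Cahn equation and weak-strong uniqueness. arXiv:2109.04233, 2021.

[13] Z. Huang and B. Li. Numerical analysis of the Legendre-transformed Poisson–Boltzmann electrostatics. Preprint, 2022.

[14] O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations*. Academic Press, 1968.

[15] T. Laux and F. Otto. The thresholding scheme for mean curvature flow and De Giorgi's ideas for minimizing movements. *Adv. Stud. Pure Math.*, 85:63–93, 2020.

[16] B. Li, X.-L. Cheng, and Z.-F. Zhang. Dielectric boundary force in molecular solvation with the Poisson–Boltzmann free energy: A shape derivative approach. *SIAM J. Appl. Math.*, 71:2093–2111, 2011.

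[17] S. Luckhaus and T. Sturzenhecker. Implicit time discretization for the mean curvature flow equation. *Calc. Var. Partial Differential Equations*, 3:253–271, 1995.

[18] A. Lunardi. *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser, 1995.

[19] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

[20] A. C. Maggs. A minimizing principle for the Poisson–Boltzmann equation. *Europhys. Lett.*, 98:16012, 2012.

[21] D. Wang, S. Zeng, and J. Zhang. A modularized algorithmic framework for interface related optimization problems using characteristic functions. arXiv:2206.01876, 2022.

[22] S. Zhou, L.-T. Cheng, J. Dzubiella, B. Li, and J. A. McCammon. Variational implicit solvation with Poisson–Boltzmann theory. *J. Chem. Theory Comput.*, 10:1454–1467, 2014.
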